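# Optimal Estimation Error for Multi-Class Classification from Multiple Unlabeled Datasets with Arbitrary Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-class classifier can be trained from several unlabeled datasets whose class priors are known. Wei et al. (2024) gave a *classifier-consistent method* (CCM) for this problem and bounded its estimation error by a sum of $k$ Rademacher complexities. Known contraction inequalities can replace this sum by logarithmic factors, but they do not capture the effect of the priors. We determine the optimal rate for every prior matrix of full column rank. If the model contains the true posterior and its scores have worst-case Rademacher complexity at most $r/\sqrt n$, the estimation error of CCM is at most a universal constant times $hr/\sqrt n$, plus lower-order terms. Here $h^2$ is the mean squared Hellinger distance between the priors of the sets and the pooled prior. A matching lower bound holds for every prior matrix and every learning method. For misspecified models with loss range $B$, we obtain the rate $r\sqrt{(1+B)/n}$ and show that the square root of $B$ is necessary. This rate also improves the generalization bound of the *risk-consistent method* (RCM).

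## 1 Introduction

Labeling individual examples is often expensive, and privacy rules sometimes forbid it. Weakly supervised learning makes use of cheaper information. In *multi-class classification from multiple unlabeled datasets* (MCMU; Tang et al., 2022), the learner receives $m$ sets of instances and knows only the class priors of each set.

Wei et al. (2024) proposed two methods for MCMU. CCM passes the softmax output of a model through a fixed transition and predicts the set from which an instance came. RCM minimizes a weighted classification loss. For CCM, their Theorem 3.5 states that, with probability at least $1-\delta$,

$$R_{\rm ccm}(\widehat f_{\rm ccm})-R_{\rm ccm}(f^\star)\le 4\sqrt2L'\sum_{y=1}^k\mathfrak R_n(\mathcal H_y)+2C'_\ell\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{1}$$

Here $\mathcal H_y$ is the class of scores for label $y$, $\mathfrak R_n$ is the expected Rademacher complexity, $L'$ is a Lipschitz constant, and $C'_\ell$ bounds the loss. Their Theorem 3.7 gives a similar bound for RCM.

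Bound (1) pays for each class separately. Moreover, the priors enter its main term through a worst-case Lipschitz constant, which can be much larger than a typical gradient of the loss. Known contraction inequalities address the first issue up to logarithms. We address both, as Table 1 shows.

Table 1: Leading terms for CCM, up to constants. The quantities $r,B,h$ are defined in Section 2.4, and $\beta\ge1$ bounds the scores.

| Analysis | Leading term | No factor in $k$ | No $\ln n$ | Optimal for each prior matrix |
|---|---|---|---|---|
| Wei et al. (2024) | $L'kr/\sqrt n$ | × | ✓ | × |
| Via Lei et al. (2019), Reeve & Kabán (2020) | $r\ln^{3/2}(e\beta nk)/\sqrt n$ | × | × | × |
| Theorem 3.4 (any model) | $r\sqrt{(1+B)/n}$ | ✓ | ✓ | × |
| Theorem 3.3 (well-specified model) | $hr/\sqrt n$ | ✓ | ✓ | ✓ |

Our contributions are the following:

- We prove that CCM, without modification, attains the rate $hr/\sqrt n$, and that no method improves on it for any prior matrix.
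- For arbitrary models, we give bounds for CCM and RCM with no factor in $k$ or $\ln n$. For CCM we show that the dependence on the loss range is optimal.
- We prove a local contraction inequality whose factor vanishes as the loss differences and their gradients become small in mean square. This is what allows the bound to adapt to the priors.

## 2 Related Studies and Problem Setting

This section reviews earlier results, credits the ideas used in the proofs, and fixes the setting.

### 2.1 Error Bounds for Fully Labeled Data

Bound (1) comes from the vector contraction inequality of Maurer (2016). For losses that are Lipschitz in the $\ell_\infty$ norm, Foster & Rakhlin (2019) replace the sum by $\sqrt k$ times the largest worst-case complexity of a single score, at the cost of a logarithm to the power $3/2+\epsilon$. They also show that their inequality fails with empirical complexities in place of worst-case ones.

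Lei et al. (2019) treat all scores as a single class of functions of $(x,y)$. Their bound for kernel models was extended to general models by Reeve & Kabán (2020, Theorem 2). It applies to the CCM loss, which is 2-Lipschitz in $\ell_\infty$, and gives the second row of Table 1. This is the strongest earlier bound we know under our assumption. Reeve & Kabán also obtain faster rates when the risk is close to zero. The CCM risk, however, is at least the conditional entropy of the set index given the class.

### 2.2 Classification from Unlabeled Datasets

Lu et al. (2021) introduced surrogate set classification for two classes, and CCM extends it to $k$ classes. Tang et al. (2022) use an unbiased risk estimator. The CCM loss is a forward-corrected loss in the sense of Patrini et al. (2017), and Zhang et al. (2022) applied such losses to label proportions. For general corruptions, van Rooyen & Williamson (2015) give upper bounds through corrected losses and lower bounds through a contraction coefficient of the corruption. These two quantities need not match.

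### 2.3 Information-Theoretic Bounds on Suprema

Chaining with mutual information is due to Asadi et al. (2018); see Liu (2026) for a rate–distortion formulation. Zadik (2026) and Pathak & Zhivotovskiy (2026) relate Bayes risks in additive-noise models to expected suprema. We use that idea with labels sampled from a softmax, together with the exchangeability of a parameter and a posterior sample, known as the Nishimori identity.

The relation between information and cumulative prediction risk is classical (Yang & Barron, 1999). Our repeated halving of an approximation error is inspired by the entropy duality argument of Bourgain et al. (1989). The lower bounds use the method of Assouad (1983), and one of them encodes sign patterns as labels, as in Daniely et al. (2015).

### 2.4 The MCMU Setting

Let $\theta\in[0,1]^{m\times k}$ be the matrix of class priors, with rows summing to one and full column rank. Set $c\in[m]$ has probability $\rho_c>0$, and $\pi_j=\sum_c\rho_c\theta_{cj}>0$ is the pooled prior. As in the analysis of Wei et al., we observe $n$ independent pairs $(x,\bar y)$, where $\bar y\sim\rho$ and $x$ has density $\sum_j\theta_{\bar yj}\,p(x\mid y=j)$.

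Put $Q_{cj}=\rho_c\theta_{cj}/\pi_j$. Each column $Q_j$ is a probability vector, and $Q\pi=\rho$. If $\eta(x)$ is the class posterior, then $\bar y$ has conditional law $Q\eta(x)$. This is the transition in Lemma 3.1 of Wei et al., whose denominator equals one.

Write $A(u)=\ln\sum_je^{u_j}$, and let $p(u)=\nabla A(u)$ be the softmax. For a model $\mathcal F$ of functions $f:\mathcal X\to\mathbb R^k$, the CCM cross-entropy loss is

$$\ell_f(x,\bar y)=-\ln\big(Qp(f(x))\big)_{\bar y}=A(f(x))-\ln\sum_jQ_{\bar yj}e^{f_j(x)}.$$

Its expectation is $R_{\rm ccm}(f)$, and $\widehat f_{\rm ccm}$ minimizes its sample mean over $\mathcal F$. Let $f^\star\in\mathcal F$ minimize the supervised cross-entropy risk $R$, and put

$$\mathcal E(f)=R_{\rm ccm}(f)-R_{\rm ccm}(f^\star).$$

The model is *well specified* if $p(f^\star(x))=\eta(x)$ almost surely. The proof of classifier consistency in Wei et al. uses this condition. Under it, $\mathcal E(f)=\mathbb E\,\mathrm{KL}(Q\eta(x)\,\|\,Qp(f(x)))$.

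Throughout, the $\sigma_i$ are independent uniform signs, and $C$ is a universal constant that may change between occurrences. We assume that the minimizers exist and that suprema are measurable.

**Assumption 2.1.** *There is $r>0$ such that, for every $N$ and all $(x_1,j_1),\dots,(x_N,j_N)\in\mathcal X\times[k]$,*

$$\mathbb E\sup_{f\in\mathcal F}\sum_{l=1}^N\sigma_lf_{j_l}(x_l)\le r\sqrt N .$$

Wei et al. interpret (1) through the estimate $\mathfrak R_n(\mathcal H_y)\le C_{\mathcal H}/\sqrt n$. If this estimate holds for all samples, as the usual norm-based bounds do on bounded inputs, then grouping the terms by label gives $r\le\sqrt k\,C_{\mathcal H}$. For kernel models $f_j(x)=\langle W_j,\Phi(x)\rangle$ with $\sum_j\|W_j\|^2\le\Lambda^2$ and $\|\Phi(x)\|=1$, Cauchy–Schwarz gives $r\le\Lambda$. For those models the sum in (1) has order $k\Lambda/\sqrt n$.

The *loss range* is

$$B=\sup_{f,f',x,\bar y}|\ell_f(x,\bar y)-\ell_{f'}(x,\bar y)|.$$

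It is at most $C'_\ell$, and at most $4r$ by Assumption 2.1 with $N=1$.

Finally, let $\mathrm{Hel}^2(\mu,\nu)=\sum_c(\sqrt{\mu_c}-\sqrt{\nu_c})^2$ and $d_j=\mathrm{Hel}^2(Q_j,\rho)$. Define

$$h^2=\sum_j\pi_jd_j=\sum_{c=1}^m\rho_c\sum_{j=1}^k\big(\sqrt{\theta_{cj}}-\sqrt{\pi_j}\big)^2\le2, \tag{2}$$

$$\kappa=\min\big\{\|a\|_\infty:\ a\in\mathbb R^m,\ d_j\le2h^2+\langle a,Q_j-\rho\rangle\text{ for all }j\big\}. \tag{3}$$

The number $\kappa$ appears only in a lower-order term. It is finite, because full column rank gives a solution of $Q^\top a=d$, which is feasible in (3). It is zero when $\max_jd_j\le2h^2$.

## 3 Improved Guarantees for the Consistent Learning Methods

We first state the inequality that underlies the analysis of both methods. Put

$$r_n=\frac r{\sqrt n},\qquad\lambda=\ln(ek),\qquad\psi(D)=\min\{D,\lambda\},\qquad\Gamma(D)=\sqrt{\psi(D)}\,\ln(e+D/\lambda).$$

The function $\Gamma$ is increasing, and $\Gamma(D)\le2\sqrt D$ for every $k$.

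**Theorem 3.1.** *Let $\mathcal F$ satisfy Assumption 2.1, and fix $x_1,\dots,x_n$. Let $\phi_i(u)=A(u)-\widetilde A_i(u)+c_i$ with constants $c_i$. Suppose that either $\widetilde A_i(u)=\ln\sum_ja_{ij}e^{u_j}$ for all $i$, with nonzero nonnegative vectors $a_i$, or $\widetilde A_i(u)=\langle a_i,u\rangle$ for all $i$, with probability vectors $a_i$. If all $f\in\mathcal F$ satisfy*

$$\frac1n\sum_i\phi_i(f(x_i))^2\le S^2,\qquad\frac1n\sum_i\|\nabla\phi_i(f(x_i))\|_1^2\le G^2,$$

*then*

$$\mathbb E\sup_f\frac1n\sum_i\sigma_i\phi_i(f(x_i))\le Cr_n\big(G+\Gamma(S)\big), \tag{4}$$

$$\mathbb E\sup_f\frac1n\sum_i\sigma_i\|\nabla\phi_i(f(x_i))\|_1\le C\big(\sqrt{r_nG}+r_n\big). \tag{5}$$

Appendix A contains the proof. One can always take $G=2$. For the main theorem, it is essential that the factor in (4) tends to zero with $G$ and $S$.

### 3.1 Classifier-Consistent Method via Local Contraction

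Let $\nabla\ell_f$ denote the gradient of the loss with respect to the score vector. For nearly optimal $f$, its size is governed by $h$.

**Lemma 3.2.** *If the model is well specified, then every $f\in\mathcal F$ satisfies*

$$\mathbb E\|\nabla\ell_f(x,\bar y)\|_1^2\le64h^2+32\kappa\sqrt{2\mathcal E(f)}+8\mathcal E(f).$$

Appendix B.1 contains the proof. Combining this lemma with Theorem 3.1 gives our main result.

**Theorem 3.3.** *Let $\mathcal F$ be well specified and satisfy Assumption 2.1. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat f_{\rm ccm})\le C\left[\frac{hr}{\sqrt n}+(2+B+\kappa^2)^{1/3}\Big(\frac{r^2}n\Big)^{2/3}+\frac{(2+B)\ln(1/\delta)}n\right].$$

Appendix B.2 contains the proof. The leading term has no further factor depending on $k$, $m$, the loss range, or the conditioning of $\theta$. The next theorem does not require the model to contain the posterior.

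**Theorem 3.4.** *Under Assumption 2.1, with probability at least $1-\delta$,*

$$\mathcal E(\widehat f_{\rm ccm})\le C\big(1+\Gamma(B)\big)\frac r{\sqrt n}+2B\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*In particular, the first term is at most $Cr\sqrt{(1+B)/n}$.*

Appendix B.3 contains the proof.

### 3.2 Risk-Consistent Method via Local Contraction

The RCM loss is $\sum_jw_j(x,\bar y)\,[A(f(x))-f_j(x)]$, where $w_j(x,\bar y)=\Pr(y=j\mid x,\bar y)$. Its expectation is $R(f)$, and we denote its sample mean by $\widehat R_{\rm rcm}(f)$. As in Theorem 3.7 of Wei et al., the weights are the exact conditional probabilities.

**Theorem 3.5.** *Suppose that Assumption 2.1 holds and that the supervised cross-entropy loss is at most $C_\ell$ on $\mathcal F$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$R(f)-\widehat R_{\rm rcm}(f)\le C\big(1+\Gamma(C_\ell)\big)\frac r{\sqrt n}+C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

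Appendix C contains the proof.

**Comparison with Earlier Bounds.** If the scores are bounded by $\beta\ge1$, then $B\le4\beta$ and $1+\Gamma(B)\le C\ln^{3/2}(e\beta k)$. Thus, up to a constant, Theorem 3.4 is never worse than the second row of Table 1. It removes $n$ from the logarithm in all cases, and it removes the logarithm entirely when $B$ is bounded. Since (1) uses expected complexities, it can still be smaller for particular distributions.

To see the further gain from Theorem 3.3, take $m=k$, uniform $\rho$, and the symmetric priors $\theta=\gamma I+\frac{1-\gamma}k\mathbf 1\mathbf 1^\top$. Then $\kappa=0$ and $h^2\le\min\{2\gamma,k\gamma^2\}$. At $\gamma=1/k$, the Lipschitz constant of the loss on $\mathbb R^k$ is at least $1/6$, as one sees at $p_{\bar y}=1/2$. For the kernel models above, (1) has order $k\Lambda/\sqrt n$, and the earlier contraction inequalities give $\Lambda\ln^{3/2}(e\beta nk)/\sqrt n$. The leading term of Theorem 3.3 is $O(\Lambda/\sqrt{kn})$.

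## 4 Lower Bounds

### 4.1 Optimality for Every Prior Matrix

**Theorem 4.1.** *Fix any $\theta$, $\rho$ and $r>0$, and suppose that $h\sqrt n\ge\max\{r,1/r\}$. There is a finite model satisfying Assumption 2.1, with $B\le\ln3$, that has the following property. For every learning method $\widehat f$, whether or not its output lies in the model, some well-specified MCMU distribution with these priors gives*

$$\mathbb E\,\mathcal E(\widehat f)\ge\frac{hr}{672\sqrt n}.$$

Appendix D.1 contains the proof. Integrating the tail in Theorem 3.3 gives a matching bound in expectation once, in addition,

$$n\ge\max\left\{\frac{(2+B+\kappa^2)^2r^2}{h^6},\ \frac{(2+B)^2}{h^2r^2}\right\}.$$

Hence, for each prior matrix and all sufficiently large $n$, the optimal worst-case error over well-specified models of complexity $r$ is $\Theta(hr/\sqrt n)$. The constants are universal, and CCM attains this rate.

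### 4.2 The Cost of Misspecification

**Theorem 4.2.** *Let $m=k\ge8$, let $\rho$ be uniform, and let $\theta=(1-1/k)I+k^{-2}\mathbf 1\mathbf 1^\top$, so that the CCM loss is at most $B_0=2\ln k$. For integers $s\ge1$ and $n\ge s\log_2k$, there is a finite model satisfying Assumption 2.1 with $r=B_0\sqrt s$ that has the following property. For every method whose output lies in the model, some MCMU distribution with these priors gives*

$$\mathbb E\,\mathcal E(\widehat f)\ge C^{-1}r\sqrt{B_0/n}.$$

Appendix D.2 contains the proof. Thus a bound that is uniform in $k$ cannot improve the factor $\sqrt B$ in Theorem 3.4. Since $h\le\sqrt2$, Theorem 3.3 also cannot be extended to all misspecified models.

## 5 Conclusion

For well-specified models, the optimal estimation error in MCMU depends on the class priors through one number, their root mean square Hellinger distance from the pooled prior. CCM attains this error with no additional cost in the number of classes. Misspecification can cost a factor equal to the square root of the loss range, and never more. Our optimality statements concern the risk in (1) and are worst-case over models of a given complexity. We do not claim that the $n^{-2/3}$ term is optimal, and RCM with estimated weights is outside our analysis.

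## References

- A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.
- J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. *Geometric Aspects of Functional Analysis*, 1989.
- A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 2019.
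- J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
- N. Lu, S. Lei, G. Niu, I. Sato, and M. Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*, 2021.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- R. Pathak and N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026.
- G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- H. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
- Y. Tang, N. Lu, T. Zhang, and M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. *ACML*, 2022.
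- B. van Rooyen and R. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
- Z. Wei, S. Shu, Y. Cao, H. Wei, B. An, and L. Feng. Consistent multi-class classification from multiple unlabeled datasets. *ICLR*, 2024.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- J. Zhang, Y. Wang, and C. Scott. Learning from label proportions by learning with label noise. *NeurIPS*, 2022.

## A Proof of Theorem 3.1

We approximate $A$ on each example by an affine function. We show that root mean square error $D$ can be reached with $O(r^2/D)$ nats of information about the scores, whatever the number of classes. We then sum over dyadic values of $D$.

### A.1 Preliminaries

Fix nonempty sets $J_1,\dots,J_n\subseteq[k]$, and let $Z=\{(i,j):j\in J_i\}$. An array $u\in\mathbb R^Z$ has rows $u_i\in\mathbb R^{J_i}$, and $A$ and $p$ act on rows. A finite set $T\subset\mathbb R^Z$ has *width $\tau$* if

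$$\mathbb E\max_{u\in T}\sum_{l=1}^N\sigma_lb_lu(z_l)\le\tau\|b\|_2$$

for all $N$, all $z_1,\dots,z_N\in Z$ and all $b\in\mathbb R^N$. Translating $T$ preserves this property.

**Lemma A.1.** *(i) Under Assumption 2.1, any finite set of arrays $(f_j(x_i))_{(i,j)\in Z}$ with $f\in\mathcal F$ has width $2r$.*

*(ii) If $T$ has width $\tau$, then $\|u-u'\|_\infty\le2\tau$ for $u,u'\in T$. Moreover, for independent symmetric variables $\zeta_i$ and fixed vectors $v_i$,*

$$\mathbb E\max_{u\in T}\sum_i\zeta_i\langle v_i,u_i\rangle\le\tau\Big(\sum_i\mathbb E\zeta_i^2\,\|v_i\|_1^2\Big)^{1/2}. \tag{6}$$

*Proof.* (i) Scale $b$ so that $\|b\|_2^2=N$. Repeat $z_l$ exactly $n_l=\lceil b_l^2\rceil$ times, which gives at most $2N$ terms. Let $X_l$ be the sum of the $n_l$ signs attached to $z_l$. Khintchine's inequality gives $\mathbb E|X_l|\ge\sqrt{n_l/2}\ge|b_l|/\sqrt2$. By symmetry and Jensen's inequality,

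$$\mathbb E\max_u\sum_l\sigma_l\,\mathbb E|X_l|\,u(z_l)\le\mathbb E\max_u\sum_lX_lu(z_l)\le r\sqrt{2N}.$$

The expected maximum is even and convex in each coefficient, so it is nondecreasing in the absolute value of each coefficient. This gives width $2r$.

(ii) The first claim is the case $N=1$ of the definition. For (6), omit zero vectors and independently draw $j_i$ with probabilities $|v_{ij}|/\|v_i\|_1$. Then

$$\langle v_i,u_i\rangle=\|v_i\|_1\,\mathbb E\big[\operatorname{sign}(v_{ij_i})\,u(i,j_i)\big].$$

Move this expectation outside the maximum, condition on the $j_i$ and the $|\zeta_i|$, and apply the definition of width. Jensen's inequality for the square root completes the proof. ∎

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. We use two published results.

- **Sudakov's inequality** (Ledoux & Talagrand, 1991). A finite set $V\subset\mathbb R^n$ has a Euclidean $\epsilon$-cover whose size has logarithm at most $C\epsilon^{-2}(\mathbb E\max_{v\in V}\langle\xi,v\rangle)^2$.
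- **Talagrand's transport inequality** (Talagrand, 1996). A random vector $X$ with law $\mu$ can be coupled with a standard Gaussian vector $X'$ so that $\mathbb E\|X-X'\|_2^2\le2\,\mathrm{KL}(\mu\,\|\,N(0,I))$.

**Lemma A.2.** *Let $W$ be discrete, and let $t$ take values in a finite set $T$, both jointly distributed with $\xi$. For any map $\Delta(u,w)\in\mathbb R^n$,*

$$\mathbb E\langle\xi,\Delta(t,W)\rangle\le\mathbb E\max_{u\in T}\langle\xi',\Delta(u,W)\rangle+\sqrt{2I(\xi;W)\,\mathbb E\|\Delta(t,W)\|_2^2},$$

*where $\xi'$ is standard Gaussian and independent of $W$.*

*Proof.* Apply the transport inequality to the law of $\xi$ given each value of $W$. The resulting $\xi'$ is independent of $W$ and satisfies $\mathbb E\|\xi-\xi'\|_2^2\le2I(\xi;W)$. Write $\xi=\xi'+(\xi-\xi')$ and apply Cauchy–Schwarz to the second part. ∎

In Sections A.2–A.4, $T$ has width $\tau>0$ and $t$ is a random element of $T$. A *message* is a discrete variable generated from $t$ and fresh independent randomness. A *replica given $W$* is a fresh draw $t'$ from the conditional law of $t$ given $W$. Thus $(t,t')$ is exchangeable given $W$, and $I(t;t'\mid W)=0$. We abbreviate $\frac1n\sum_i\mathbb EX_i$ by $\overline{\mathbb E}X$.

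We will use the identity

$$\mathrm{KL}(p(u)\,\|\,p(u'))=\langle p(u),u-u'\rangle-A(u)+A(u'). \tag{7}$$

When $u$ and $u'$ are corresponding rows of $t$ and a replica, the last two terms cancel in conditional expectation.

### A.2 Approximation in Mean

**Lemma A.3.** *Let $\mu$ be a probability vector on $[n]$, and let $0<\alpha\le2\tau$. There is a message $Y$ with $I(t;Y)\le12\tau^2\psi(\alpha)/\alpha^2$ such that a replica $t'$ given $Y$ satisfies*

$$\mathbb E\sum_i\mu_i\,\mathrm{KL}(p(t_i)\,\|\,p(t'_i))\le\alpha.$$

*Proof.* Define a distribution on $Z$ by $P_u(i,j)=\mu_ip_j(u_i)$. Given $t$, draw $z_1,z_2,\dots$ independently from $P_t$. Let $t^{(l)}$ be a replica given $z_1,\dots,z_l$. By (7),

$$e_l:=\mathbb E\,\mathrm{KL}(P_t\,\|\,P_{t^{(l)}})=\mathbb E\langle P_t,t-t^{(l)}\rangle.$$

In particular, $e_0\le2\tau$. For $l\ge1$, let $\widehat P_l$ be the empirical distribution of $z_1,\dots,z_l$. Unbiasedness and exchangeability give

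$$\mathbb E\langle P_t,t\rangle=\mathbb E\langle\widehat P_l,t\rangle=\mathbb E\langle\widehat P_l,t^{(l)}\rangle.$$

Symmetrizing conditionally on $t$, we obtain

$$e_l=\mathbb E\langle\widehat P_l-P_t,t^{(l)}\rangle\le\mathbb E\max_{u\in T}\langle\widehat P_l-P_t,u\rangle\le\frac{2\tau}{\sqrt l}.$$

Take $L=\lceil4\tau^2/\alpha^2\rceil$ and $Y=(z_1,\dots,z_L)$. Then $e_L\le\alpha$.

By convexity of KL in its second argument,

$$I(t;z_{l+1}\mid z_1,\dots,z_l)=\mathbb E\,\mathrm{KL}\big(P_t\,\|\,\mathbb E[P_t\mid z_1,\dots,z_l]\big)\le e_l.$$

The chain rule gives $I(t;Y)\le2\tau+4\tau\sqrt{L-1}\le12\tau^2/\alpha$. The sampled row indices are independent of $t$, so also $I(t;Y)\le L\ln k\le8\tau^2\lambda/\alpha^2$. ∎

### A.3 Approximation in Mean Square

Suppose that probability vectors $q_i$ on $J_i$ are determined by a message. Their *errors* are

$$K_i=\mathrm{KL}(q_i\,\|\,p(t_i))=A(t_i)-\langle q_i,t_i\rangle+\sum_jq_{ij}\ln q_{ij}. \tag{8}$$

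Thus $K_i$ is the gap between $A$ and an affine function with slope $q_i$. Pinsker's inequality gives $\|p(t_i)-q_i\|_1^2\le\min\{2K_i,4\}$. Consequently, if $\overline{\mathbb E}K^2\le D^2$, then

$$\overline{\mathbb E}\|p(t)-q\|_1^2\le4\psi(D),\qquad\overline{\mathbb E}\big[K\|p(t)-q\|_1^2\big]\le4D\psi(D). \tag{9}$$

**Lemma A.4.** *Let $0<D\le4\tau$, and suppose that a message $W$ determines vectors $q_i$ with $\overline{\mathbb E}K^2\le D^2$. Then some message $W^+$ containing $W$ determines vectors $q_i^+$ whose errors satisfy $\overline{\mathbb E}(K^+)^2\le D^2/4$, with*

$$I(t;W^+)\le I(t;W)+C\tau^2\psi(D)/D^2.$$

*Proof.* Put $\alpha=D/50$, $M=8\tau^2\psi(D)/\alpha^2$ and $v_i=p(t_i)-q_i$.

*Step 1: sample rows according to their errors.* Given $(t,W)$, draw independent Poisson variables $N_i$ with means $\nu_i=MK_i/(nD)$. Then $\mathbb E\sum_iN_i\le M$.

The KL divergence between Poisson laws with means $a$ and $b$ is $a\ln(a/b)-a+b\le(a-b)^2/b$. Comparison with independent Poisson variables of mean $M/n$ therefore gives

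$$I(t;N\mid W)\le M\,\overline{\mathbb E}(K/D-1)^2\le2M.$$

*Step 2: approximate the sampled rows.* Given $(W,N)$, apply Lemma A.3 to the conditional law of $t$, with $\mu_i$ proportional to $N_i$. If $N=0$, use any $\mu$. This produces $Y$ with $I(t;Y\mid W,N)\le12\tau^2\psi(D)/\alpha^2$.

Let $t'$ be a replica given $(W,N,Y)$. This message determines $N_i$ and $q_i$, so (7) and exchangeability yield

$$\mathbb E\sum_iN_i\langle v_i,t_i-t'_i\rangle=\mathbb E\sum_iN_i\,\mathrm{KL}(p(t_i)\,\|\,p(t'_i))\le\alpha M. \tag{10}$$

*Step 3: pass to all rows.* Since $\mathbb E[N_i\mid t,W]=\nu_i$, we have $\mathbb E\sum_i(\nu_i-N_i)\langle v_i,t_i\rangle=0$. Hence

$$\mathbb E\sum_i(\nu_i-N_i)\langle v_i,t_i-t'_i\rangle\le\mathbb E\max_{u\in T}\sum_i(N_i-\nu_i)\langle v_i,u_i\rangle.$$

Condition on $(t,W)$ and, by Jensen's inequality, replace each $\nu_i$ on the right by an independent copy of $N_i$. The differences are symmetric and have variance $2\nu_i$. By (6) and (9), the right side is at most

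$$\tau\Big(2\,\mathbb E\sum_i\nu_i\|v_i\|_1^2\Big)^{1/2}\le\tau\sqrt{8M\psi(D)}=\alpha M.$$

Adding (10) and substituting the value of $\nu_i$ gives

$$\overline{\mathbb E}\big[K\langle v,t-t'\rangle\big]\le2\alpha D. \tag{11}$$

Put $K'_i=\mathrm{KL}(q_i\,\|\,p(t'_i))$ and $K^\circ_i=\mathrm{KL}(p(t'_i)\,\|\,p(t_i))$. By (7) and (8),

$$\langle v_i,t_i-t'_i\rangle=K_i-K'_i+\mathrm{KL}(p(t_i)\,\|\,p(t'_i)).$$

By exchangeability of $t$ and $t'$, (11) becomes

$$\tfrac12\overline{\mathbb E}(K-K')^2+\overline{\mathbb E}[K'K^\circ]\le2\alpha D.$$

Since $\min\{K_i,K^\circ_i\}\le|K_i-K'_i|+\sqrt{K'_iK^\circ_i}$, it follows that

$$\overline{\mathbb E}\min\{K,K^\circ\}^2\le8\alpha D=(0.4D)^2. \tag{12}$$

*Step 4: choose between $q_i$ and $p(t'_i)$.* Condition on $(W,N,Y,t')$, and define

$$\Delta_i(u)=\mathrm{KL}(q_i\,\|\,p(u_i))-\mathrm{KL}(p(t'_i)\,\|\,p(u_i)).$$

By (8), this is affine in $u_i$ with slope $p(t'_i)-q_i$. Sudakov's inequality and (6) give an $\alpha\sqrt n$-cover of $\Delta(T)$. The logarithm of its size has expectation at most

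$$C\tau^2\alpha^{-2}\,\overline{\mathbb E}\|p(t')-q\|_1^2\le C\tau^2\psi(D)/\alpha^2,$$

where we used exchangeability and (9).

Let $\widehat\Delta$ be a point of the cover nearest to $\Delta(t)$. Let $W^+$ consist of $(W,N,Y,t')$ and the index of this point. Set $q_i^+=p(t'_i)$ if $\widehat\Delta_i>0$, and $q_i^+=q_i$ otherwise.

If this rule picks the worse vector, then $|\Delta_i(t)|\le|\Delta_i(t)-\widehat\Delta_i|$. Therefore

$$K_i^+\le\min\{K_i,K^\circ_i\}+|\Delta_i(t)-\widehat\Delta_i|.$$

By (12), $(\overline{\mathbb E}(K^+)^2)^{1/2}\le0.4D+\alpha\le D/2$. The replica adds no information about $t$, and the index adds at most the expected logarithm of the cover size. Summing the costs of Steps 1, 2 and 4 proves the lemma. ∎

### A.4 Summation over Scales

**Lemma A.5.** *Suppose that $t$ is a function of $\xi$, and let $D>0$. Some message $W$ determines vectors $q_i$ such that*

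$$I(\xi;W)\le C\tau^2\frac{\psi(D)}{D^2},\qquad\overline{\mathbb E}K^2\le D^2,\qquad\mathbb E\langle\xi,K\rangle\le C\tau\sqrt n\,\Gamma(D).$$

*Proof.* Put $D_l=4\tau2^{-l}$. Start with a constant message $W_0$ and $q_i^0=p(u_i^0)$ for a fixed $u^0\in T$. Since $A$ is 1-Lipschitz in $\ell_\infty$, (7) shows that the errors are at most $4\tau=D_0$.

Repeated use of Lemma A.4 gives nested messages $W_l$ and vectors $q_i^l$ with $\overline{\mathbb E}(K^l)^2\le D_l^2$. The quantity $\psi(D)/D^2$ at least doubles when $D$ is halved. Together with data processing, this gives

$$I(\xi;W_l)\le I(t;W_l)\le C\tau^2\psi(D_l)/D_l^2.$$

Given $W_{l+1}$, the difference $K_i^l-K_i^{l+1}$ is affine in $t_i$ with slope $q_i^{l+1}-q_i^l$. By (9),

$$\overline{\mathbb E}\|q^{l+1}-q^l\|_1^2\le16\psi(D_l).$$

Also $\overline{\mathbb E}(K^l-K^{l+1})^2\le9D_{l+1}^2$. Lemma A.2 and (6) now give

$$\mathbb E\langle\xi,K^l-K^{l+1}\rangle\le C\tau\sqrt{n\psi(D_l)}.$$

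Moreover, $|\mathbb E\langle\xi,K^l\rangle|\le nD_l\to0$.

Let $l_0$ be the first index with $D_{l_0}\le D$, and take $W=W_{l_0}$. Either $l_0=0$ and $W$ is constant, or $D_{l_0}>D/2$. The information bound holds in both cases. Telescoping gives

$$\mathbb E\langle\xi,K^{l_0}\rangle\le C\tau\sqrt n\sum_{l\ge0}\sqrt{\psi(D2^{-l})}\le C\tau\sqrt n\,\Gamma(D).$$

For the last step, at most $C\ln(e+D/\lambda)$ terms have $D2^{-l}>\lambda$, and the remaining terms form a geometric series. ∎

### A.5 Completion of the Proof

It suffices to treat finite $\mathcal F$, because the score arrays lie in a finite-dimensional space. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so we may replace $\sigma$ by $\xi$. Let $F\in\mathcal F$ be a maximizer of the Gaussian sum under consideration. It is a function of $\xi$.

Fix $D>0$. Apply Lemma A.5 with $\tau=2r$ to the array $t_i=F(x_i)$, obtaining $W$, $q_i$ and $K_i$.

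If $\widetilde A_i$ has the first form, apply the lemma again, with independent auxiliary randomness, to the array $F_j(x_i)+\ln a_{ij}$ on $J_i=\{j:a_{ij}>0\}$. Call the result $\widetilde W$, $\widetilde q_i$, $\widetilde K_i$, and extend $\widetilde q_i$ by zeros. If $\widetilde A_i$ is linear, take $\widetilde W$ constant, $\widetilde q_i=a_i$ and $\widetilde K_i=0$.

The two messages are conditionally independent given $\xi$, so

$$I(\xi;W,\widetilde W)\le I(\xi;W)+I(\xi;\widetilde W)\le Cr^2\psi(D)/D^2. \tag{13}$$

By (9),

$$\big(\overline{\mathbb E}\|\nabla\phi(F(x))-(q-\widetilde q)\|_1^2\big)^{1/2}\le4\sqrt{\psi(D)}. \tag{14}$$

To prove (4), assume $S>0$, since otherwise there is nothing to prove, and take $D=S$. By (8),

$$\phi_i(F(x_i))=L_i(F(x_i))+K_i-\widetilde K_i,$$

where $L_i$ is affine with slope $q_i-\widetilde q_i$ and is determined by the messages. We have $\overline{\mathbb E}L(F(x))^2\le9S^2$. Lemma A.2, together with (6), (13) and (14), gives

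$$\mathbb E\sum_i\xi_iL_i(F(x_i))\le Cr\sqrt n\big(G+\sqrt{\psi(S)}\big).$$

Lemma A.5 bounds $\mathbb E\langle\xi,K\rangle$ by $Cr\sqrt n\,\Gamma(S)$. Its construction depends only on the law of the array, so applying it with $-\xi$ gives the same bound for $-\mathbb E\langle\xi,\widetilde K\rangle$. Dividing by $n$ proves (4).

To prove (5), assume $G>0$ and put $b_i=\|q_i-\widetilde q_i\|_1$. The vector $b$ is determined by the messages, so the first term in Lemma A.2 vanishes for $\Delta=b$. By (13), (14) and Cauchy–Schwarz,

$$\frac1n\,\mathbb E\sum_i\xi_i\|\nabla\phi_i(F(x_i))\|_1\le4\sqrt D+\frac{Cr_n}{\sqrt D}\big(G+4\sqrt D\big).$$

Taking $D=r_nG$ proves (5). ∎

## B Proofs for the Classifier-Consistent Method

Write $P$ for expectation over $(x,\bar y)$ and $P_n$ for the sample mean. Put $g_f=\ell_f-\ell_{f^\star}$, so that $|g_f|\le B$, $Pg_f=\mathcal E(f)$ and $P_ng_{\widehat f_{\rm ccm}}\le0$. On a fixed sample, $g_f$ has the first form in Theorem 3.1, with $a_{ij}=Q_{\bar y_ij}$.

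### B.1 Proof of Lemma 3.2

Fix $x$, and write $p=p(f(x))$ and $\eta=\eta(x)$. Then $\nabla\ell_f(x,c)=p-w^c$, where $w^c_j=p_jQ_{cj}/(Qp)_c$. Since $\|\mu-\nu\|_1^2\le4\,\mathrm{Hel}^2(\mu,\nu)$ for probability vectors,

$$\sum_c(Qp)_c\|p-w^c\|_1^2\le4\sum_{c,j}\Big(\sqrt{p_j(Qp)_c}-\sqrt{p_jQ_{cj}}\Big)^2=4\sum_jp_j\,\mathrm{Hel}^2(Q_j,Qp).$$

The triangle inequality and convexity give

$$\mathrm{Hel}^2(Q_j,Qp)\le2d_j+2\,\mathrm{Hel}^2(\rho,Qp)\le2d_j+2\langle p,d\rangle.$$

Thus the preceding sum is at most $16\langle p,d\rangle$.

Next, $(Q\eta)_c\le2(Qp)_c+2(\sqrt{(Q\eta)_c}-\sqrt{(Qp)_c})^2$. Using $\|p-w^c\|_1\le2$ and $\mathrm{Hel}^2\le\mathrm{KL}$, we get

$$\sum_c(Q\eta)_c\|p-w^c\|_1^2\le32\langle p,d\rangle+8\,\mathrm{KL}(Q\eta\,\|\,Qp).$$

Let $a$ attain the minimum in (3). Since $\mathbb E\,Q\eta(x)=\rho$, Pinsker's inequality gives

$$\mathbb E\langle p,d\rangle\le2h^2+\mathbb E\langle a,Qp-Q\eta\rangle\le2h^2+\kappa\sqrt{2\mathcal E(f)}.$$

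Averaging the previous display over $x$ proves the lemma. ∎

### B.2 Proof of Theorem 3.3

Put $V=2+B$ and $U=V+\kappa^2$. For $z\le B$ we have $e^{-z}-1+z\ge z^2/V$. For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ it follows from $e^{-z}\ge(2-z)/(2+z)$. The model is well specified, so $Pe^{-g_f}=1$. We obtain the standard variance bound

$$Pg_f^2\le V\,Pg_f. \tag{15}$$

We use Theorem 3.3 of Bartlett et al. (2005), with the functional $T(g)=V\,Pg$, in the following form. Suppose that a class of functions with values in $[-V,V]$ satisfies (15). Let $\varphi$ be positive and nondecreasing, with $\varphi(s)/\sqrt s$ nonincreasing. Suppose that $\varphi(s)$ bounds the expected Rademacher complexity of $\{g:Pg\le s\}$ for every $s>0$, and let $s^\star=\varphi(s^\star)$ be its positive fixed point. Then, with probability at least $1-\delta$, every $g$ with $P_ng\le0$ satisfies

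$$Pg\le C\big(s^\star+V\ln(1/\delta)/n\big). \tag{16}$$

Let $\mathcal F_s=\{f\in\mathcal F:\mathcal E(f)\le s\}$, and define

$$\mathfrak r_s=\mathbb E\sup_{\mathcal F_s}\frac1n\sum_i\sigma_ig_f(x_i,\bar y_i),\qquad S_s^2=\mathbb E\sup_{\mathcal F_s}P_ng_f^2,\qquad G_s^2=\mathbb E\sup_{\mathcal F_s}P_n\|\nabla\ell_f\|_1^2.$$

Applying (4) to $\mathcal F_s$ conditionally on the sample, and then Jensen's inequality, gives

$$\mathfrak r_s\le Cr_n\big(G_s+\sqrt{S_s}\big). \tag{17}$$

The map $z\mapsto z^2$ is $2B$-Lipschitz on $[-B,B]$. Symmetrization, scalar contraction and (15) therefore give

$$S_s^2\le Vs+4B\mathfrak r_s. \tag{18}$$

Since $\mathcal E(f)\le V$, Lemma 3.2 implies $P\|\nabla\ell_f\|_1^2\le64h^2+C\sqrt{Us}$ on $\mathcal F_s$. The gradient norms lie in $[0,2]$. Symmetrization, scalar contraction and (5) thus give

$$G_s^2\le64h^2+C\sqrt{Us}+C\big(\sqrt{r_nG_s}+r_n\big).$$

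For $r_n\le1$, solving this inequality yields

$$G_s\le C\big(h+(Us)^{1/4}+r_n^{1/3}\big). \tag{19}$$

For $r_n>1$, (19) holds because $G_s\le2$.

Substituting (18) and (19) into (17), we obtain

$$\mathfrak r_s\le Cr_n\big(h+(Us)^{1/4}+r_n^{1/3}+(U\mathfrak r_s)^{1/4}\big).$$

By Young's inequality, the last term on the right is at most $\mathfrak r_s/2+CU^{1/3}r_n^{4/3}$. Hence

$$\mathfrak r_s\le\varphi(s):=C\big(hr_n+r_n(Us)^{1/4}+U^{1/3}r_n^{4/3}\big).$$

This $\varphi$ has the required properties. Another use of Young's inequality gives $s^\star\le C(hr_n+U^{1/3}r_n^{4/3})$. The theorem follows from (16). ∎

### B.3 Proof of Theorem 3.4

We have $\mathcal E(\widehat f_{\rm ccm})\le\sup_f(P-P_n)g_f$. By symmetrization and (4) with $S=B$ and $G=2$, this supremum has expectation at most $Cr_n(1+\Gamma(B))$. Replacing one observation changes it by at most $2B/n$. McDiarmid's inequality gives the result. ∎

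## C Proof for the Risk-Consistent Method

The RCM loss equals $A(f(x))-\langle w(x,\bar y),f(x)\rangle$ and lies in $[0,C_\ell]$. On a fixed sample it has the second form in Theorem 3.1, with $S=C_\ell$ and $G=2$. Symmetrization and (4) give

$$\mathbb E\sup_f\big(R(f)-\widehat R_{\rm rcm}(f)\big)\le Cr_n\big(1+\Gamma(C_\ell)\big).$$

Replacing one observation changes the supremum by at most $C_\ell/n$. McDiarmid's inequality proves Theorem 3.5. ∎

## D Proofs of the Lower Bounds

Any law of $(x,y)$ with class marginal $\pi$ defines an MCMU distribution with priors $\theta$: draw $\bar y\sim Q_y$, independently of $x$ given $y$.

Both proofs index distributions by a uniformly random sign vector $\omega$. Suppose that the laws of the sample under any two vectors differing in one sign have KL divergence at most $1/2$. Their total variation distance is then at most $1/2$, by Pinsker's inequality. Hence any estimate of any one sign is wrong with probability at least $1/4$.

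We also use $\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$ for $0\le\epsilon\le1/2$, and we write $\mathbf e_j$ for the $j$-th basis vector.

### D.1 Proof of Theorem 4.1

Put $s=\lceil\frac43rh\sqrt n\,\rceil$ and $\epsilon=r/(3\sqrt s)$. The condition on $n$ gives $s\le\frac73rh\sqrt n$, and therefore

$$\epsilon\le\frac12,\qquad\epsilon^2\ge\frac r{21h\sqrt n},\qquad s\ge16n\epsilon^2h^2.$$

Let $\mathcal X=[k]\times[s]\times\{\pm1\}$, and give $x=(j,l,b)$ probability $\pi_j/(2s)$. For $\omega\in\{\pm1\}^s$, define

$$\eta^\omega(x)=\frac{1+\epsilon b\omega_l}2\,\mathbf e_j+\frac{1-\epsilon b\omega_l}2\,\pi.$$

The class marginal is $\pi$. With $z=(1+\epsilon)/(1-\epsilon)$, this posterior is the softmax of

$$f^\omega_y(x)=\ln\big(\pi_y+z^{b\omega_l}\mathbf 1\{y=j\}\big).$$

Let $\mathcal F=\{f^\omega\}$. Any two of these posteriors have coordinatewise ratio at most $3$, so $B\le\ln3$.

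Call the points with second coordinate $l$ the $l$-th block. On this block, each score is a fixed number plus $\omega_l$ times a coefficient of size at most $\ln z\le3\epsilon$. If $N_l$ of $N$ given points lie in block $l$, the left side of Assumption 2.1 is at most

$$3\epsilon\sum_l\sqrt{N_l}\le3\epsilon\sqrt{sN}=r\sqrt N.$$

At a point with first coordinate $j$, the two possible laws of $\bar y$ are

$$\mu_j^\pm=\tfrac12(Q_j+\rho)\pm\tfrac\epsilon2(Q_j-\rho).$$

The sum $\sum_c(Q_{cj}-\rho_c)^2/(Q_{cj}+\rho_c)$ lies between $d_j$ and $2d_j$, and $\mu_j^\pm\ge(Q_j+\rho)/4$. Bounding KL by the $\chi^2$ divergence, and using $(\sqrt a+\sqrt{a'})^2\le2(a+a')$, gives

$$\mathrm{KL}(\mu_j^\pm\,\|\,\mu_j^\mp)\le8\epsilon^2d_j,\qquad\mathrm{Hel}^2(\mu_j^+,\mu_j^-)\ge\epsilon^2d_j/2.$$

The sample laws for neighboring sign vectors therefore have divergence at most $8n\epsilon^2h^2/s\le1/2$.

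On block $l$, measure the distance between two conditional laws of $\bar y$ by their root mean square Hellinger distance, with weight $\pi_j/2$ on $(j,l,b)$. The two candidates are at squared distance at least $\epsilon^2h^2/2$. Estimate $\omega_l$ by the candidate nearer to $Qp(\widehat f)$. If this estimate is wrong, the squared distance from $Qp(\widehat f)$ to the truth is at least $\epsilon^2h^2/8$.

Since $\mathrm{KL}\ge\mathrm{Hel}^2$, averaging over blocks and over $\omega$ gives

$$\mathbb E\,\mathcal E(\widehat f)\ge\frac{\epsilon^2h^2}{32}\ge\frac{hr}{672\sqrt n}.$$

Some $\omega$ attains at least this average. ∎

### D.2 Proof of Theorem 4.2

Here $\pi$ is uniform and $Q=\theta$. All entries of $Q$ are at least $k^{-2}$, so the loss is at most $B_0$.

Put $L=\lfloor\log_2k\rfloor$, and fix an injection $\iota:\{\pm1\}^L\to[k]$. Let $\mathcal X=[s]\times[L]\times\{\pm1\}$. For $v\in\{\pm1\}^{s\times L}$ with rows $v_a$, define

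$$f^v(a,l,b)=B_0\,\mathbf 1\{b=v_{al}\}\,\mathbf e_{\iota(v_a)}.$$

For fixed $a$, different choices of $v_a$ have disjoint supports in $\mathcal X\times[k]$. A maximum is at most the square root of the sum of squares. Thus, if $N_a$ of $N$ given points have first coordinate $a$, they contribute at most $B_0\sqrt{N_a}$ to the left side of Assumption 2.1. Summing over $a$ verifies the assumption with $r=B_0\sqrt s$.

Put $\epsilon=\sqrt{sL/(6n)}\le1/2$. For $\omega\in\{\pm1\}^{s\times L}$, give $(a,l,b)$ probability $(1-\epsilon b\omega_{al})/(2sL)$, and let $y$ be uniform and independent of $x$. Then

$$\Pr\big(f^v(x)\ne0\big)=\frac{1-\epsilon}2+\frac\epsilon{sL}\,\#\{(a,l):v_{al}\ne\omega_{al}\}.$$

Both $R(f^v)$ and $R_{\rm ccm}(f^v)$ equal $\ln k$ plus a positive multiple of this probability. In particular, $f^\star=f^\omega$.

For CCM, the multiple is $\Delta=\mathrm{KL}(\rho\,\|\,Qp(B_0\mathbf e_1))$. All but one coordinate of $Qp(B_0\mathbf e_1)$ are at most $2/k^2$. For $k\ge8$, this gives

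$$\Delta\ge(1-1/k)\ln(k^2/2)-\ln k\ge\tfrac13\ln k.$$

The sample laws for neighboring sign vectors have divergence

$$\frac{n\epsilon}{sL}\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{sL}=\frac12.$$

A method that outputs some $f^v$ therefore gets at least a quarter of the signs wrong on average. Hence, for some $\omega$,

$$\mathbb E\,\mathcal E(\widehat f)\ge\frac{\Delta\epsilon}4\ge\frac r{24}\sqrt{\frac L{6n}}.$$

Since $L\ge B_0/3$ for $k\ge8$, the theorem follows. ∎
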